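\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Th}{\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Short Proofs of the Riccati Characterizations for Stochastic Linear
Quadratic Optimal Control Problems with Markov Regime Switching}
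\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
This paper gives short proofs of two theorems of Zhang and Li on finite-horizon
stochastic linear quadratic control with finitely many Markovian regimes. The
first states that closed-loop solvability, with regime-dependent gains, is
equivalent to regular solvability of the Riccati equation together with range
and integrability conditions on a linear backward equation. The second states
that the cost is uniformly convex for every initial regime if and only if the
Riccati equation has a strongly regular solution. The original hypotheses are
kept: the matrix coefficients are deterministic and satisfy only $L^p$
conditions, and the weights may be indefinite. The first theorem is proved
without a forward-backward system. The second is proved without approximating
sequences: we penalize the Riccati equation so that it has no singularity, solve
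it as an ordinary differential equation, and show that the penalty is zero.

\medskip
\noindent{\bf Keywords:} linear quadratic control, regime switching, Riccati
equation, closed-loop solvability, uniform convexity, penalization.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N10, 49N35, 93E20.

\section{Introduction}

Stochastic linear quadratic (LQ, for short) control problems are usually solved
through a matrix Riccati equation. Wonham \cite{Wonham} solved this equation for
definite weights by successive linearization, a method also associated with
Kleinman \cite{Kleinman}. Chen et al.\ \cite{CLZ} found that the control weight
may be indefinite when the control acts on the noise, and Li and Zhou \cite{LZ}
studied indefinite problems with Markovian jumps. The Riccati equation contains
the inverse of $\hat R=R+D^\top PD$. In the indefinite case the positivity of this
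matrix depends on the unknown $P$, which is the chief obstacle to existence. See
\cite[Chapter 6]{YZ} for background.

Sun and Yong \cite{SY14} related closed-loop solvability to regular solutions of
the Riccati equation, and Sun et al.\ \cite{SLY} related uniform convexity of the
cost to strongly regular solutions. Zhang and Li \cite[Theorems 5.2 and 6.3]{ZL}
proved both equivalences for regime-switching systems; the journal version is
\cite{ZLX}. For the first, they recover $P$ from the flow of the
forward-backward optimality system. For the second they follow \cite{SLY}. They
solve an infinite sequence of Lyapunov equations, bound $\hat R$ from below along
the sequence, prove monotonicity, estimate successive differences, and pass to
the limit.

For bounded random coefficients, the Riccati solution has been constructed from
the value function by Sun et al.\ \cite{SXY}, by Wen et al.\ \cite{WLXZ} with
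regime switching, and by Ding et al.\ \cite{DWXZ} with Poisson jumps. This route
requires solving the open-loop problem and then identifying the dynamics of its
value. Recently, Wu et al.\ \cite{WuLXZ} extended the second equivalence, for
bounded coefficients, to states that jump with the chain. Wei and Yong \cite{WY}
treated operator coefficients, obtaining existence by policy iteration under a
structural condition. Our aim is to give simpler proofs of the two theorems of
\cite{ZL} under their original hypotheses.

The first contribution, and the principal one, concerns uniform convexity
(Theorem \ref{thm:convex}). If $\delta$ is the convexity constant, we replace
$\hat R$ in the Riccati equation by
\[
\hat R+\mu I,\qquad \mu=\big(\delta-\lambda_{\min}(\hat R)\big)^+ .
\]
The result is a locally Lipschitz ordinary differential equation (ODE, for
short) defined for all $P$. One completion of squares, evaluated at three
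controls, finishes the proof. The zero control bounds $P$ from above, the
feedback control bounds it from below, and a perturbation on a small set of
times gives $\mu=0$. We need no iteration, comparison theorem or dynamic
programming, and we do not need to know beforehand that optimal controls exist.

Several ingredients are known. Continuing a local Riccati solution by means of
bounds on the cost is classical; see Hinrichsen and Pritchard \cite{HP} and
Confortola et al.\ \cite{CFGT}. Auxiliary equations in which $\hat R$ is replaced
by a positive definite matrix occur in \cite{CLZ}. Truncations that turn out to
be inactive are familiar for scalar stochastic Riccati equations, as in Hu and
Zhou \cite{HZ}. The lower bound on the cost and the test with short controls
appear in \cite{SLY,ZL}. What we add is the penalty above. It can be read as an
extra nonnegative control cost, so uniform convexity both prevents blow-up and
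forces it to vanish. We have not seen this argument elsewhere.

The second contribution is a short proof of the closed-loop theorem (Theorem
\ref{thm:closed}). We define $P$ by the linear Lyapunov equation of the optimal
gain, so its symmetry and absolute continuity are automatic. This use of
Lyapunov equations is known in other settings; see \cite{SY19,WY}. The equation
for the gain then follows from the fact that a nonnegative affine function of
the initial state is constant. The sufficiency part is the usual completion of
squares.

Section 2 states the problem and the standard facts on differential equations
that we use. No result of LQ theory is assumed. Section 3 derives the identity
for the cost on which both proofs rest. Section 4 recalls the open-loop
criterion and gives two bounds on the cost. The two theorems are proved in
Sections 5 and 6.

\section{Preliminaries and Model Formulation}

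Fix $T>0$. On a complete probability space $(\Omega,\mathcal F,\PP)$, let $W$ be
a one-dimensional Brownian motion and $\alpha$ an independent Markov chain on
$\cS=\{1,\dots,d\}$ with bounded measurable generator $(\lambda_{ik}(s))$. Let
$\F$ be their augmented natural filtration, and let $\widetilde N_k$ be the
compensated number of jumps into $k$. So that every initial regime can be
considered, we take $\PP(\alpha(0)=i)>0$ for all $i$. From any regime, the chain
makes no jump on $[0,T]$ with positive probability. Hence
\[
p_i(t):=\PP(\alpha(t)=i)>0,\qquad (t,i)\in[0,T]\times\cS ,
\]
and we can set $\E_{t,i}=\E[\,\cdot\mid\alpha(t)=i]$.

We write $\Sym^n$ for the symmetric $n\times n$ matrices, and $\cR(M)$ and
$M^\dag$ for the range and the Moore--Penrose inverse of $M$. The spaces $L^2_\F$
and $L^2_\F(\Omega;L^1)$ consist of the progressively measurable processes with
$\E\int|\varphi|^2ds<\infty$ and $\E(\int|\varphi|ds)^2<\infty$, respectively.
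The controls and the feedback gains on $[t,T]$ form the spaces
\[
\cU[t,T]=L^2_\F(t,T;\R^m),\qquad
\cG[t,T]=\{\Th:\ \Th(\cdot,i)\in L^2(t,T;\R^{m\times n}),\ i\in\cS\},
\]
and $\|u\|_{t,i}^2=\E_{t,i}\int_t^T|u|^2ds$. In stochastic expressions, functions
of $(s,i)$ are evaluated at $(s,\alpha(s))$, and relations hold
$ds\otimes d\PP$-a.e. Relations between deterministic functions hold for a.e.\
$s$ and all $i$. For deterministic functions the two meanings agree, because
$p_i(s)>0$. The constant $K$ may change from line to line.

For $(t,x,i)\in[0,T)\times\R^n\times\cS$ and $u\in\cU[t,T]$, the state and the
cost are
\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad X(t)=x,
\end{equation}
\begin{equation}\label{cost}
\begin{aligned}
J(t,x,i;u)=\E_{t,i}\Big\{&\ip{G(\alpha(T))X(T)+2g(\alpha(T))}{X(T)}\\
&+\int_t^T\big[\ip{QX+2q}{X}+2\ip{SX}{u}+\ip{Ru+2\rho}{u}\big]ds\Big\}.
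\end{aligned}
\end{equation}
We always assume the following hypotheses of \cite{ZL}, on $[0,T]$ and in each
regime.

\medskip
\noindent{\bf (H1)} The matrices $A\in L^1$, $B,C\in L^2$ and $D\in L^\infty$ are
deterministic, $b\in L^2_\F(\Omega;L^1)$, and $\sigma\in L^2_\F$.

\smallskip
\noindent{\bf (H2)} The matrices $G$, $Q\in L^1$, $S\in L^2$ and $R\in L^\infty$
are deterministic, and $G,Q,R$ are symmetric. The vector $g$ is
$\mathcal F_T$-measurable and square integrable, $q\in L^2_\F(\Omega;L^1)$, and
$\rho\in L^2_\F$.

\medskip
\noindent{\bf Problem (M-SLQ).} Minimize $J(t,x,i;u)$ over $u\in\cU[t,T]$.

\medskip
The infimum is denoted by $V(t,x,i)$. The \emph{homogeneous} problem has
$b,\sigma,g,q,\rho=0$, and its cost and value are denoted by $J^0$ and $V^0$.

We use three standard facts. In the first two, $\cA(\cdot,i)\in L^1$ and
$\cC(\cdot,i)\in L^2$ are deterministic, $f\in L^2_\F(\Omega;L^1)$, and
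$h\in L^2_\F$.

\begin{itemize}
\item[(F1)] The equation $dX=(\cA X+f)ds+(\cC X+h)dW$, $X(t)=x$, has a unique
continuous adapted solution, and
\[
\E_{t,i}\sup_{[t,T]}|X|^2\le
K\,\E_{t,i}\Big[|x|^2+\Big(\int_t^T|f|ds\Big)^2+\int_t^T|h|^2ds\Big]
\]
with $K$ independent of $t,x,i,f,h$. The fundamental matrix $\Phi$, with
$\Phi(t)=I$, is invertible. Its inverse solves
$d\Psi=\Psi(\cC^2-\cA)ds-\Psi\cC\,dW$, $\Psi(t)=I$.

\item[(F2)] For a square integrable $\mathcal F_T$-measurable terminal value, the
backward stochastic differential equation (BSDE, for short)
\[
dY=-(\cA^\top Y+\cC^\top Z+f)ds+Z\,dW+\textstyle\sum_k\Gamma_k\,d\widetilde N_k
\]
has a unique adapted solution with $\E\sup|Y|^2<\infty$ and square integrable
martingale part.

\item[(F3)] Let $F(s,y)$ be a vector field on a finite-dimensional space,
measurable in $s\in[0,T]$. Suppose that on each ball, $|F(s,\cdot)|$ and the
Lipschitz constant of $F(s,\cdot)$ are bounded by an integrable function of $s$.
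Then $\dot y=F(s,y)$, with $y(T)$ given, has either a solution on $[0,T]$ or an
unbounded solution on some $(\tau,T]$ with $0\le\tau<T$. If $F$ is affine in $y$,
the first case occurs.
\end{itemize}

Facts (F1) and (F2) come from the usual contraction on intervals where
$\int\max_i(|\cA|+|\cC|^2)ds$ is small, using martingale representation with
respect to $W,\widetilde N_1,\dots,\widetilde N_d$ for (F2); compare
\cite[Chapters 1 and 7]{YZ} and \cite[Proposition 2.1]{SY14}. Fact (F3) is
Carath\'eodory's theorem \cite[Section I.5]{Hale}. Solutions of ODEs are
absolutely continuous on compact intervals.

A \emph{strategy} on $[t,T]$ is a pair $(\Th,v)\in\cG[t,T]\times\cU[t,T]$. Since
$A+B\Th\in L^1$ and $C+D\Th\in L^2$, (F1) applies to \eqref{state} with
$u=\Th X+v$. This control, the \emph{outcome} of the strategy, belongs to
$\cU[t,T]$ because
\[
\|\Th X\|_{t,i}^2\le\int_t^T\max_k|\Th(s,k)|^2ds\cdot\E_{t,i}\sup_{[t,T]}|X|^2 .
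\]
Conversely, any control $u$ with state $X$ is the outcome of $(\Th,u-\Th X)$. For
the homogeneous problem with $x=0$, we obtain
\begin{equation}\label{est}
\E_{t,i}\sup_{[t,T]}|X|^2+\|u\|_{t,i}^2\le K\|v\|_{t,i}^2 ,
\end{equation}
where $K$ depends on $\Th$ but not on $v$.

\begin{defn}
A minimizer of $J(t,x,i;\cdot)$ is an \emph{open-loop optimal control} for
$(t,x,i)$. A strategy on $[t,T]$ is \emph{closed-loop optimal} if, for every
$(x,i)$, its outcome is open-loop optimal for $(t,x,i)$. If such a strategy
exists, the problem is \emph{closed-loop solvable} on $[t,T]$.
\end{defn}

\section{Representation of the Cost Functional}

Let $P:[t,T]\times\cS\to\Sym^n$ be absolutely continuous in time, with
$P(T,i)=G(i)$. Define, at $(s,i)$,
\begin{equation}\label{hats}
\begin{gathered}
\hat Q=\dot P+PA+A^\top P+C^\top PC+Q+\sum_k\lambda_{ik}P(s,k),\\
\hat S=B^\top P+D^\top PC+S,\qquad \hat R=R+D^\top PD .
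\end{gathered}
\end{equation}
Given also $\Th\in\cG[t,T]$, let $(\eta,\zeta,\xi)$ solve
\begin{equation}\label{bsde}
\left\{\begin{aligned}
&d\eta=-\big[A^\top\eta+C^\top(\zeta+P\sigma)+Pb+q+\Th^\top\hat\rho\big]ds
+\zeta\,dW+\sum_k\xi_k\,d\widetilde N_k,\\
&\eta(T)=g(\alpha(T)),\qquad\text{where }\
\hat\rho:=B^\top\eta+D^\top(\zeta+P\sigma)+\rho .
\end{aligned}\right.
\end{equation}
This is the BSDE of (F2) with $\cA=A+B\Th$ and $\cC=C+D\Th$, and
$\hat\rho\in\cU[t,T]$. Put
\[
\kappa(t,x,i)=\E_{t,i}\Big\{\ip{P(t,i)x+2\eta(t)}{x}
+\int_t^T\big[\ip{P\sigma+2\zeta}{\sigma}+2\ip{\eta}{b}\big]ds\Big\}.
\]

\begin{prop}\label{prop:rep}
For any such $P$ and $\Th$, and any $u\in\cU[t,T]$ with state $X$,
\begin{equation}\label{rep}
\begin{aligned}
J(t,x,i;u)=\kappa(t,x,i)+\E_{t,i}\int_t^T\big[&\ip{\hat QX}{X}+2\ip{\hat SX}{u}\\
&+\ip{\hat Ru}{u}+2\ip{\hat\rho}{u-\Th X}\big]ds .
\end{aligned}
\end{equation}
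In the homogeneous problem, $\hat\rho=0$ and $\kappa(t,x,i)=\ip{P(t,i)x}{x}$.
\end{prop}

\begin{proof}
Write $z=CX+Du+\sigma$. By It\^o's formula, $\ip{PX+2\eta}{X}$ has drift
\begin{align*}
&\Big\langle\Big(\dot P+\sum_k\lambda_{\alpha(s)k}P(s,k)\Big)X,X\Big\rangle
+2\ip{PX+\eta}{AX+Bu+b}+\ip{Pz+2\zeta}{z}\\
&\qquad-2\ip{A^\top\eta+C^\top(\zeta+P\sigma)+Pb+q+\Th^\top\hat\rho}{X}.
\end{align*}
By (F1) and (F2), the process has an integrable supremum and its drift is
$ds\otimes d\PP$-integrable. Its local martingale part therefore has an
integrable supremum and is a martingale. Its value at $T$ is the terminal cost.
Taking $\E_{t,i}$ and adding the running cost gives \eqref{rep}. In the
homogeneous problem the solution of \eqref{bsde} is zero.
\end{proof}

\section{Open-loop Solvability}

In this section $X^w$ denotes the homogeneous state with control $w$ and
$X^w(t)=0$. For completeness we first recall the open-loop criterion
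\cite[Theorem 4.1]{ZL} with its standard proof. It is not used later.

\begin{thm}
Let {\rm(H1)--(H2)} hold, let $u\in\cU[t,T]$ have state $X$, and let
$(Y,Z,\Gamma)$ solve
\[
dY=-(A^\top Y+C^\top Z+QX+S^\top u+q)ds+Z\,dW+\sum_k\Gamma_k\,d\widetilde N_k
\]
with $Y(T)=G(\alpha(T))X(T)+g(\alpha(T))$. Then $u$ is open-loop optimal for
$(t,x,i)$ if and only if $J^0(t,0,i;\cdot)\ge0$ and
$M:=B^\top Y+D^\top Z+SX+Ru+\rho$ vanishes on $\{\alpha(t)=i\}$.
\end{thm}

\begin{proof}
The state of $u+\varepsilon w$ is $X+\varepsilon X^w$. Expanding \eqref{cost} and
applying It\^o's formula to $\ip{Y}{X^w}$ gives
\[
J(t,x,i;u+\varepsilon w)-J(t,x,i;u)
=2\varepsilon\,\E_{t,i}\int_t^T\ip{M}{w}ds+\varepsilon^2J^0(t,0,i;w).
\]
This is nonnegative for all $\varepsilon\in\R$ and $w\in\cU[t,T]$ exactly under
the stated conditions.
\end{proof}

We call the cost \emph{uniformly convex}, with constant $\delta>0$, if
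\begin{equation}\label{UC}
J^0(0,0,i;u)\ge\delta\|u\|_{0,i}^2,\qquad i\in\cS,\quad u\in\cU[0,T].
\end{equation}
The first inequality below shows that requiring this at every initial time gives
the same condition.

\begin{lem}\label{lem:bounds}
Under \eqref{UC} there is a constant $K_0$ such that, for all $(t,x,i)$ and
$u\in\cU[t,T]$,
\[
J^0(t,0,i;u)\ge\delta\|u\|_{t,i}^2,\qquad
J^0(t,x,i;0)\le K_0|x|^2,\qquad J^0(t,x,i;u)\ge-K_0|x|^2 .
\]
\end{lem}

\begin{proof}
Consider the control equal to $0$ before $t$ and to
$u\mathbf 1_{\{\alpha(t)=i\}}$ afterwards. Its homogeneous state from $X(0)=0$ is
$0$ before $t$ and $X^u\mathbf 1_{\{\alpha(t)=i\}}$ afterwards. Apply \eqref{UC}
to this control and average over the initial regime. This gives
$p_i(t)J^0(t,0,i;u)\ge\delta p_i(t)\|u\|_{t,i}^2$, which is the first inequality.

The homogeneous state from $x$ is $\Phi x+X^u$, where $\Phi$ is the fundamental
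matrix for $(A,C)$. Expanding the cost and using (F1) and the Cauchy--Schwarz
inequality, we get
\[
|J^0(t,x,i;u)-J^0(t,0,i;u)|\le K|x|^2+2K|x|\,\|u\|_{t,i},
\]
with $K$ independent of $t,x,i,u$. Since
$\delta r^2-2K|x|r\ge-K^2|x|^2/\delta$ for all $r$, we may take
$K_0=K+K^2/\delta$.
\end{proof}

\section{Closed-loop Solvability}

In the notation \eqref{hats}, the Riccati equation of Problem (M-SLQ) is
\begin{equation}\label{Ric}
\hat Q=\hat S^\top\hat R^\dag\hat S,\qquad P(T,i)=G(i).
\end{equation}

\begin{defn}
A solution of \eqref{Ric} on $[t,T]$ is \emph{regular} if
\begin{equation}\label{reg}
\cR(\hat S)\subseteq\cR(\hat R),\qquad
\Th_0:=-\hat R^\dag\hat S\in\cG[t,T],\qquad \hat R\ge0 .
\end{equation}
It is \emph{strongly regular} if $\hat R\ge\delta I$ for some $\delta>0$. This
implies \eqref{reg}, since $\hat S\in L^2$.
\end{defn}

\begin{thm}\label{thm:closed}
Let {\rm(H1)--(H2)} hold. Problem {\rm(M-SLQ)} is closed-loop solvable on $[0,T]$
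if and only if \eqref{Ric} has a regular solution $P$ on $[0,T]$ and the solution
of \eqref{bsde} with $\Th=\Th_0$ satisfies
\begin{equation}\label{regrho}
\hat\rho\in\cR(\hat R),\qquad \hat R^\dag\hat\rho\in L^2_\F .
\end{equation}
In that case the regular solution is unique, and for each $t\in[0,T)$ the
closed-loop optimal strategies on $[t,T]$ are exactly the pairs
\begin{equation}\label{strat}
\Th^*=-\hat R^\dag\hat S+(I-\hat R^\dag\hat R)\Pi,\qquad
v^*=-\hat R^\dag\hat\rho+(I-\hat R^\dag\hat R)\nu ,
\end{equation}
with $\Pi\in\cG[t,T]$ and $\nu\in\cU[t,T]$. Moreover,
\begin{equation}\label{value}
V(t,x,i)=\kappa(t,x,i)-\E_{t,i}\int_t^T\ip{\hat R^\dag\hat\rho}{\hat\rho}\,ds .
\end{equation}
\end{thm}

\begin{proof}
We work on an arbitrary interval $[t,T]$. Both directions use the linear
equations
\begin{equation}\label{lin}
\hat S+\hat R\Th^*=0,\qquad \hat\rho+\hat Rv^*=0 .
\end{equation}
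The matrix $\hat R^\dag\hat R=\hat R\hat R^\dag$ is the orthogonal projection onto
$\cR(\hat R)$. Hence, for given $\hat S,\hat R,\hat\rho$, some strategy solves
\eqref{lin} if and only if \eqref{regrho} and the first two conditions in
\eqref{reg} hold. The solutions are then the pairs \eqref{strat}. Since
$\hat R\hat R^\dag\hat R=\hat R$, each of them satisfies
\begin{equation}\label{alg}
\Th^{*\top}\hat R\Th^*=\hat S^\top\hat R^\dag\hat S,\qquad
\Th^{*\top}\hat\rho=\Th_0^\top\hat\rho,\qquad
\ip{\hat Rv^*}{v^*}=\ip{\hat R^\dag\hat\rho}{\hat\rho}.
\end{equation}

\emph{Necessity.} Let $(\Th^*,v^*)$ be closed-loop optimal on $[t,T]$. Define $P$
by the Lyapunov equation
\begin{equation}\label{Lyap}
\hat Q+\hat S^\top\Th^*+\Th^{*\top}\hat S+\Th^{*\top}\hat R\Th^*=0,\qquad
P(T,i)=G(i),
\end{equation}
which is an affine ODE in $(\Sym^n)^d$ with integrable coefficients. Solve
\eqref{bsde} with $\Th=\Th^*$, and put $L=\hat S+\hat R\Th^*\in\cG[t,T]$.

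The state under a strategy $(\Th^*,v)$ is $X=\Phi x+X_v$. Here $\Phi$ is the
fundamental matrix for $(A+B\Th^*,C+D\Th^*)$, and $X_v$ is the state for $x=0$. By
\eqref{rep} and \eqref{Lyap},
\begin{equation}\label{affine}
J(t,x,i;\Th^*X+v)=\kappa(t,x,i)
+\E_{t,i}\int_t^T\big[\ip{\hat Rv}{v}+2\ip{L\Phi x+LX_v+\hat\rho}{v}\big]ds .
\end{equation}
Fix $v$ and subtract the same formula for $v^*$. The difference is affine in
$x\in\R^n$, and it is nonnegative by optimality. Its linear part must vanish:
\[
\E_{t,i}\int_t^T\ip{L\Phi x}{v-v^*}\,ds=0\qquad\text{for all }x,\ i,\ v .
\]
Taking $v=v^*+L\Phi x$ gives $L\Phi x=0$ for each $x$. Since $\Phi$ is invertible,
$L=0$.

Now \eqref{affine} with $v=v^*+\varepsilon w$ shows that
\[
\E_{t,i}\int_t^T\big[2\varepsilon\ip{\hat\rho+\hat Rv^*}{w}
+\varepsilon^2\ip{\hat Rw}{w}\big]ds\ge0
\qquad\text{for all }\varepsilon\in\R,\ i\in\cS,\ w\in\cU[t,T].
\]
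Thus $\hat\rho+\hat Rv^*=0$. The choices
$w=e\mathbf 1_{\{\ip{\hat Re}{e}<0\}}$ with $e\in\mathbb Q^m$ then give
$\hat R\ge0$. We have proved \eqref{lin}, and with it \eqref{reg} and
\eqref{regrho}. By \eqref{lin} and \eqref{alg}, equation \eqref{Lyap} becomes
\eqref{Ric}, and $(\eta,\zeta,\xi)$ also solves \eqref{bsde} with $\Th=\Th_0$.

\emph{Sufficiency.} Let $P$ be a regular solution, solve \eqref{bsde} with
$\Th=\Th_0$, and assume \eqref{regrho}. Take any pair \eqref{strat}. By
\eqref{Ric}, \eqref{lin} and \eqref{alg}, formula \eqref{rep} reads
\begin{equation}\label{square}
J(t,x,i;u)=\kappa(t,x,i)+\E_{t,i}\int_t^T
\big[\ip{\hat Rw}{w}-\ip{\hat R^\dag\hat\rho}{\hat\rho}\big]ds,
\qquad w=u-\Th^*X-v^* .
\end{equation}
Since $\hat R\ge0$, the strategy $(\Th^*,v^*)$ is optimal and \eqref{value} holds.

Finally, \eqref{regrho} is automatic for the homogeneous problem, so any regular
solution on $[t,T]$ satisfies $\ip{P(s,i)x}{x}=V^0(s,x,i)$ for $t\le s<T$. It is
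therefore unique. If the problem is closed-loop solvable on $[0,T]$, the objects
$P,\eta,\zeta$ obtained in the necessity part on $[t,T]$ are thus restrictions of
those on $[0,T]$. Hence every optimal strategy on $[t,T]$ has the form
\eqref{strat}.
\end{proof}

\begin{rmk}
Theorem \ref{thm:closed} is \cite[Theorem 5.2]{ZL}, with two points of notation
made explicit. First, gains may depend on the current regime, as the formula for
$\Th^*$ in \cite{ZL} requires. Second, \eqref{regrho} is written there with a free
index $i$, which has to be read as $\alpha(s)$. Indeed, if $m=1$,
$\rho(s,i)=\mathbf 1_{\{\alpha(s)\ne i\}}$ and all other data vanish, then every
strategy is optimal, yet the range condition fails for $i\neq\alpha(s)$.
\end{rmk}

\section{Uniform Convexity and the Strongly Regular Solution of the Riccati
Equation}

We first complete the square in the presence of an extra control cost $\mu|u|^2$.

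\begin{lem}\label{lem:pen}
Let $P$ be as in Section 3, and let $\mu:[t,T]\times\cS\to[0,\infty)$ be bounded
and measurable. Suppose that $H:=\hat R+\mu I\ge\delta I$ for some $\delta>0$ and
that $\hat Q=\hat S^\top H^{-1}\hat S$. Then $\Th:=-H^{-1}\hat S\in\cG[t,T]$. For
every $u\in\cU[t,T]$ with homogeneous state $X$, and with $v=u-\Th X$,
\begin{equation}\label{key}
J^0(t,x,i;u)+\E_{t,i}\int_t^T\mu|u|^2ds
=\ip{P(t,i)x}{x}+\E_{t,i}\int_t^T\ip{Hv}{v}\,ds .
\end{equation}
\end{lem}

\begin{proof}
We have $\Th\in\cG[t,T]$ because $H^{-1}$ is bounded and $\hat S\in L^2$.
Substitute $\hat Q=\Th^\top H\Th$, $\hat S=-H\Th$ and $\hat R=H-\mu I$ into
\eqref{rep}.
\end{proof}

\begin{thm}\label{thm:convex}
Under {\rm(H1)--(H2)}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The cost is uniformly convex: \eqref{UC} holds for some $\delta>0$.
\item[\rm(ii)] The Riccati equation \eqref{Ric} has a strongly regular solution
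on $[0,T]$.
\end{itemize}
If \eqref{UC} holds with constant $\delta$, then $\hat R\ge\delta I$ with the same
$\delta$.
\end{thm}

\begin{proof}
(i) $\Rightarrow$ (ii). Consider the penalized Riccati equation
\begin{equation}\label{pen}
\hat Q=\hat S^\top H^{-1}\hat S,\qquad P(T,i)=G(i),
\end{equation}
where
\[
H=\hat R+\mu I,\qquad \mu=\big(\delta-\lambda_{\min}(\hat R)\big)^+ ,
\]
and $\lambda_{\min}$ denotes the smallest eigenvalue.

\emph{Step 1: the equation has a local solution.} For every value of $P$ we have
$H\ge\delta I$. The function $\lambda_{\min}$ is Lipschitz, inversion is Lipschitz
on $\{H\ge\delta I\}$, and $D$ is bounded. So $H^{-1}$ is a bounded Lipschitz
function of $P$, uniformly in $s$. Solved for $\dot P$, equation \eqref{pen} is
therefore an ODE on all of $(\Sym^n)^d$ to which (F3) applies. On each ball, the
required integrable bound is a multiple of
\[
\max_i\big(1+|A|+|Q|+|B|^2+|C|^2+|S|^2\big).
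\]
Let $P$ be the solution given by (F3).

\emph{Step 2: the solution is global.} Let $[t,T]$ lie in its interval of
existence. There $P$, $R$ and $D$ are bounded, so $\mu$ is bounded and Lemma
\ref{lem:pen} applies. Use \eqref{key} first with $u=0$, and then with the outcome
$\bar u$ of $(\Th,0)$, for which $v=0$. Since $H\ge0$ and $\mu\ge0$, Lemma
\ref{lem:bounds} gives
\[
-K_0|x|^2\le J^0(t,x,i;\bar u)\le\ip{P(t,i)x}{x}\le J^0(t,x,i;0)\le K_0|x|^2 .
\]
Thus $P$ is bounded, and by (F3) it exists on $[0,T]$. In particular, $\mu$ is
bounded on $[0,T]$ and $\Th\in\cG[0,T]$.

\emph{Step 3: the penalty vanishes.} Suppose that, for some $i$, the inequality
$\hat R(s,i)\ge\delta I$ fails on a set of positive measure. Using a countable
dense set of unit vectors, we find a unit vector $e$, a number $\varepsilon>0$ and
a set $E_0\subseteq[0,T]$ of positive measure such that
\[
\ip{\hat R(s,i)e}{e}\le\delta-\varepsilon,\qquad s\in E_0 .
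\]
For a set $E\subseteq E_0$ of positive measure, put
$v(s)=e\,\mathbf 1_E(s)\mathbf 1_{\{\alpha(s)=i\}}$. Then $\|v\|_{0,i}>0$, because
the chain stays at $i$ with positive probability. Let $u=\Th X+v$ be the
homogeneous outcome of $(\Th,v)$ from $X(0)=0$. By \eqref{key} and \eqref{UC},
\[
\E_{0,i}\int_0^T(\delta+\mu)|u|^2ds\le\E_{0,i}\int_0^T\ip{Hv}{v}\,ds
\le\E_{0,i}\int_0^T(\delta+\mu-\varepsilon)|v|^2ds .
\]
Insert $|u|^2\ge|v|^2-2|\Th X|\,|v|$ on the left. The Cauchy--Schwarz inequality
and \eqref{est} yield
\[
\varepsilon\|v\|_{0,i}^2\le2\,\E_{0,i}\int_0^T(\delta+\mu)|\Th X|\,|v|\,ds
\le K\Big(\int_E|\Th(s,i)|^2ds\Big)^{1/2}\|v\|_{0,i}^2 ,
\]
with $K$ independent of $E$. Since $\Th(\cdot,i)\in L^2$, this is false when $E$
has small enough measure. Hence $\hat R\ge\delta I$ and $\mu=0$, so $P$ is a
strongly regular solution of \eqref{Ric}.

\smallskip
(ii) $\Rightarrow$ (i). Let $P$ solve \eqref{Ric} with $\hat R\ge\delta I$. Apply
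Lemma \ref{lem:pen} with $\mu=0$, $t=0$ and $x=0$. Together with \eqref{est}, it
gives
\[
J^0(0,0,i;u)\ge\delta\|v\|_{0,i}^2\ge\frac{\delta}{K}\|u\|_{0,i}^2,
\qquad i\in\cS,\quad u\in\cU[0,T]. \qedhere
\]
\end{proof}

\begin{rmk}
The penalty is what allows a bound on $P$ alone to give global existence. To
continue a strongly regular solution of \eqref{Ric} past a time $\tau$, one needs
$R+D^\top PD$ to be positive to the left of $\tau$. When $R$ and $D$ are only
measurable, this does not follow from positivity on $(\tau,T]$. The same
difficulty already arises at $\tau=T$. Equation \eqref{pen} has no such
constraint, and positivity is checked once, after $P$ is known on all of $[0,T]$.
\end{rmk}

Theorems \ref{thm:closed} and \ref{thm:convex} together give the feedback form of
the optimal control.

\begin{coro}
Let {\rm(H1)--(H2)} and \eqref{UC} hold. Let $P$ be the strongly regular solution
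of \eqref{Ric}, and solve \eqref{bsde} with $\Th=-\hat R^{-1}\hat S$. For each
$(t,x,i)$ there is exactly one open-loop optimal control, namely
\[
u^*=-\hat R^{-1}(\hat SX^*+\hat\rho),
\]
where $X^*$ is the corresponding closed-loop state. Moreover,
$V^0(t,x,i)=\ip{P(t,i)x}{x}$.
\end{coro}

\begin{proof}
Since $\hat R\ge\delta I$, condition \eqref{regrho} holds, and \eqref{square} is
minimal exactly when $w=0$. The formula for $V^0$ is the homogeneous case of
\eqref{value}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CLZ} S. Chen, X. Li and X. Y. Zhou, Stochastic linear quadratic
regulators with indefinite control weight costs, \emph{SIAM J. Control Optim.} 36
(1998), 1685--1702.

\bibitem{CFGT} F. Confortola, M. Fuhrman, G. Guatteri and G. Tessitore,
Linear-quadratic optimal control under non-Markovian switching,
arXiv:1609.04977.

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati
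equations with jumps for indefinite linear-quadratic control: A stochastic
value-flow approach, arXiv:2605.13204.

\bibitem{Hale} J. K. Hale, \emph{Ordinary Differential Equations}, 2nd ed.,
Krieger, 1980.

\bibitem{HP} D. Hinrichsen and A. J. Pritchard, Stochastic $H^\infty$,
\emph{SIAM J. Control Optim.} 36 (1998), 1504--1538.

\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random
coefficients, and application to portfolio selection, \emph{SIAM J. Control
Optim.} 44 (2005), 444--466.

\bibitem{Kleinman} D. L. Kleinman, On an iterative technique for Riccati equation
computations, \emph{IEEE Trans. Automat. Control} 13 (1968), 114--115.

\bibitem{LZ} X. Li and X. Y. Zhou, Indefinite stochastic LQ controls with
Markovian jumps in a finite time horizon, \emph{Commun. Inf. Syst.} 2 (2002),
265--282.

\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities
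for stochastic linear quadratic optimal control problems, \emph{SIAM J. Control
Optim.} 54 (2016), 2274--2308.

\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic
linear-quadratic optimal control problems with random coefficients: Closed-loop
representation of open-loop optimal controls, \emph{Ann. Appl. Probab.} 31
(2021), 460--499.

\bibitem{SY14} J. Sun and J. Yong, Linear quadratic stochastic differential
games: Open-loop and closed-loop saddle points, \emph{SIAM J. Control Optim.} 52
(2014), 4082--4121.

\bibitem{SY19} J. Sun and J. Yong, Linear quadratic stochastic two-person
nonzero-sum differential games: Open-loop and closed-loop Nash equilibria,
arXiv:1607.04526.

\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control
problems with random coefficients: An operator-theoretic Lyapunov-Riccati
framework, arXiv:2612.20399.

\bibitem{WLXZ} J. Wen, X. Li, J. Xiong and X. Zhang, Stochastic linear quadratic
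optimal control problems with random coefficients and Markovian regime switching
system, arXiv:2202.04880.

\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic
control, \emph{SIAM J. Control} 6 (1968), 681--697.

\bibitem{WuLXZ} F. Wu, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic
control problem for regime-switching jump-diffusion system and its application to
finance, arXiv:2609.27589.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian
Systems and HJB Equations}, Springer, 1999.

\bibitem{ZL} X. Zhang and X. Li, Open-loop and closed-loop solvabilities for
stochastic linear quadratic optimal control problems of Markov regime-switching
system, arXiv:1809.01891.

\bibitem{ZLX} X. Zhang, X. Li and J. Xiong, Open-loop and closed-loop
solvabilities for stochastic linear quadratic optimal control problems of
Markovian regime switching system, \emph{ESAIM Control Optim. Calc. Var.} 27
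(2021), article 69.

\end{thebibliography}
\end{document}
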